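# On a Short Proof of the Bonnans–Launay Stability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a set described by finitely many smooth equalities and inequalities, Bonnans and Launay gave a second-order condition that is necessary for stability with a square-root rate. They proved it sufficient when the data are $C^3$ and the equality constraints, if any, have linearly independent gradients. We give a short, self-contained proof of both assertions and of the accompanying uniform estimate, assuming only $C^2$ data. The tools are Taylor's formula, least-norm solutions of linear systems, and the contraction principle. An example in the plane shows that the independence hypothesis cannot be dropped.

**Key Words.** Stability analysis, constraint qualification, second-order conditions, least-norm solutions.

## 1. Introduction

Let $g:\mathbb{R}^n\to\mathbb{R}^p$ and $h:\mathbb{R}^n\to\mathbb{R}^q$ be $C^2$ mappings, and let $\bar x$ be a point of
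$$D=\{x\in\mathbb{R}^n;\ g(x)=0,\ h(x)\le 0\}.$$
Inactive inequalities play no role near $\bar x$, so we assume $h(\bar x)=0$. After a translation, $\bar x=0$. When the data depend on a parameter $\epsilon\ge0$, with $g^0=g$ and $h^0=h$, the set becomes
$$D^\epsilon=\{x\in\mathbb{R}^n;\ g^\epsilon(x)=0,\ h^\epsilon(x)\le 0\},$$
and one asks how far it can move from $\bar x$.

By a theorem of Robinson (Ref. 1), the distance is $O(\epsilon)$ for all smooth perturbations exactly when the Mangasarian–Fromovitz condition (Ref. 2) holds. Bonnans and Launay (Ref. 3) treated the rate $O(\epsilon^{1/2})$, which they called 2-stability. Their main result has three parts (Ref. 3, Theorems 5.1–5.3): a necessary second-order condition, a uniform estimate for its solutions, and a converse for $C^3$ data with $g'(\bar x)$ surjective. We prove all three parts, for $C^2$ data.

The necessity proof in Ref. 3 rests on a refined theorem on linear systems, obtained from two lemmas. It distinguishes two cases according to the size of $\|x^\epsilon-\bar x\|/\epsilon$, where $x^\epsilon\in D^\epsilon$. In the second case, it expands the direction of $x^\epsilon-\bar x$ around its limit and sorts the inequalities according to that limit. These steps can be omitted, because $(x^\epsilon-\bar x)/\epsilon$, bounded or not, already solves a linear system with a fixed matrix and, along a subsequence, a convergent right-hand side. The converse in Ref. 3 invokes Robinson's theorem. We keep its path $\epsilon^{1/2}y+\epsilon z$ and its unit margin in the inequalities, and we correct the path by one contraction.

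We know of no other proof of the whole result, but the ingredients used here have precedents. The closest is Lemma 1 of Gfrerer and Outrata (Ref. 4), which concerns a direction orthogonal to all the constraint gradients. There, a possibly unbounded solution of a linear system is replaced by a bounded one through Hoffman's error bound (Ref. 5). Our necessity proof uses the same mechanism, with two simplifications. We do not subtract the limit direction, so that all constraints are treated alike and no orthogonality is needed. We also replace Hoffman's bound by the classical formula for a least-norm solution, which is proved below in a few lines and gives the limit and the estimate together. Correcting a path through a right inverse is the usual Lyusternik–Graves device (see Ref. 6).

Section 2 fixes the notation and states the second-order condition. Section 3 proves the formula for least-norm solutions. Section 4 contains the proofs of the three parts, followed by an example that answers negatively a question raised in Ref. 3.

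## 2. Notion of 2-Stability

We use Euclidean norms; other norms change only the constants. Fix any integer $l\ge2$ such that $F=(g,h)$ is $C^l$.

**Definition 2.1.** A perturbation is *smooth* if $f(\epsilon,x)=(g^\epsilon(x),h^\epsilon(x))$ is $C^l$. The set $D$ is *2-stable* at $0$ if every smooth perturbation satisfies
$$\operatorname{dist}(0,D^\epsilon)=O(\epsilon^{1/2})\qquad\text{as }\epsilon\downarrow0.$$
The distance to the empty set is $+\infty$.

For $a,b\in\mathbb{R}^{p+q}$, write $a\preceq b$ if $a_i=b_i$ for $i\le p$ and $a_i\le b_i$ for $i>p$. This relation is preserved by translations, positive scalings, and limits. The *elementary perturbation* associated with $b$ is $f(\epsilon,x)=F(x)-\epsilon b$. It is smooth, and its sets are
$$D_b^\epsilon=\{x;\ F(x)\preceq\epsilon b\}.$$

Put
$$A=F'(0),\qquad Q(y)=\tfrac12F''(0)(y,y),\qquad N=\max_{\|y\|=1}\|Q(y)\|,$$
and let $A_i$ be the $i$th row of $A$. Given $b\in\mathbb{R}^{p+q}$, consider the following system in $(y,z)\in\mathbb{R}^n\times\mathbb{R}^n$:
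$$Ay\preceq0,\tag{1a}$$
$$A_iz+Q_i(y)=b_i\qquad\text{for } i\le p,\tag{1b}$$
$$A_iy<0\quad\text{or}\quad A_iz+Q_i(y)\le b_i\qquad\text{for each } i>p.\tag{1c}$$
The condition of Bonnans and Launay, numbered (5) in Ref. 3, is that (1) be solvable for every $b$. Our $b$ is their pair $(c,c')$.

One expansion serves for both necessity and sufficiency. Let $f$ be a smooth perturbation, and put $v=\partial_\epsilon f(0,0)$. Taylor's formula of order two gives
$$f(t^2,tu)=tAu+t^2\,[\,v+Q(u)+o(1)\,]\qquad\text{as }t\downarrow0,\tag{2}$$
uniformly for $u$ in a bounded set. Indeed, the second-order terms containing $\epsilon=t^2$ are $O(t^3)$, and the remainder is $o(t^2)$.

## 3. A Formula Concerning Linear Systems

For $J\subset\{1,\dots,p+q\}$ and $w\in\mathbb{R}^{p+q}$, let $A_J$ and $w_J$ be obtained from $A$ and $w$ by setting to zero the rows outside $J$. Let $A_J^\dagger$ be the pseudo-inverse of $A_J$, so that $A_J^\dagger A_J$ is the orthogonal projector onto $(\ker A_J)^\perp$. Put
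$$M=\max_J\|A_J^\dagger\|.$$

**Lemma 3.1.** If the system $Az\preceq w$ is solvable, then $z=A_J^\dagger w_J$ is a solution for some $J$.

**Proof.** The solution set is closed and nonempty, so it has an element $z$ of least norm. Let $J=\{i;\ A_iz=w_i\}$. The constraints outside $J$ are inequalities that hold strictly. Hence, for $d\in\ker A_J$, the point $z+\tau d$ is a solution whenever $|\tau|$ is small, and minimality forces $z\perp d$. Thus $z\in(\ker A_J)^\perp$, and $z=A_J^\dagger A_Jz=A_J^\dagger w_J$. □

## 4. Study of the Second-Order Condition

We begin with necessity.

**Theorem 4.1.** If $D$ is 2-stable at $0$, then (1) is solvable for every $b\in\mathbb{R}^{p+q}$.

This will be proved together with its uniform version.

**Definition 4.1.** Let $E\subset\mathbb{R}^{p+q}$ and $K>0$. The set $D$ is *uniformly 2-stable* at $0$ with respect to $E$, with constant $K$, if each $b\in E$ satisfies
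$$\operatorname{dist}(0,D_b^\epsilon)\le K\|b\|^{1/2}\epsilon^{1/2}$$
for all sufficiently small $\epsilon>0$. The threshold on $\epsilon$ may depend on $b$.

**Theorem 4.2.** Suppose that $D$ is uniformly 2-stable at $0$ with respect to $E$, with constant $K$. Then, for every $b\in E$, system (1) has a solution with
$$\|z\|+\|y\|^2\le(M+MNK^2+K^2)\,\|b\|.$$

**Proof of Theorems 4.1 and 4.2.** Fix $b$, taken in $E$ for Theorem 4.2. Either hypothesis provides a number $\rho\ge0$, a sequence $t_k\downarrow0$, and vectors $y^k$ such that
$$F(t_ky^k)\preceq t_k^2b,\qquad\|y^k\|\le\rho.$$
For Theorem 4.2, we take $\rho=K\|b\|^{1/2}$. Passing to a subsequence, we may assume that $y^k\to y$. By (2), applied to the elementary perturbation and divided by $t_k^2$, there are vectors $w^k$ with
$$A(y^k/t_k)\preceq w^k,\qquad w^k\to w:=b-Q(y).\tag{3}$$
Multiplying by $t_k$ and letting $k\to\infty$ gives $Ay\preceq0$, which is (1a).

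By (3), Lemma 3.1 applies to every $w^k$. There are finitely many sets $J$, so one of them satisfies
$$AA_J^\dagger w_J^k\preceq w^k$$
for infinitely many $k$. In the limit, $z=A_J^\dagger w_J$ satisfies $Az+Q(y)\preceq b$, which implies (1b) and (1c). This proves Theorem 4.1. Moreover,
$$\|y\|\le\rho,\qquad\|z\|\le M\|w\|\le M(\|b\|+N\rho^2),$$
and $\rho^2=K^2\|b\|$ gives Theorem 4.2. □

We turn to the converse.

**Theorem 4.3.** Suppose that (1) is solvable for every $b$, and that $g'(0)$ is surjective or $p=0$. Then $D$ is 2-stable at $0$.

**Proof.** Let $f$ be a smooth perturbation, and put $v=\partial_\epsilon f(0,0)$. Take a solution $(y,z)$ of (1) for
$$b_i=-v_i\quad(i\le p),\qquad b_i=-v_i-1\quad(i>p).$$
Let $R$ be a linear right inverse of $g'(0)$, and let $B$ be the closed unit ball of $\mathbb{R}^p$. If $p=0$, then $B=\{0\}$ and $R=0$. For $t>0$ and $s\in B$, set
$$x_t(s)=ty+t^2(z+Rs).$$
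Formula (2) with $u=y+t(z+Rs)$ gives, uniformly on $B$,
$$f(t^2,x_t(s))=tAy+t^2\,[\,v+Az+Q(y)+ARs+o(1)\,].\tag{4}$$

By (1a) and (1b), the first $p$ rows of (4) read $g^{t^2}(x_t(s))=t^2[s+o(1)]$. Hence the mapping
$$T_t(s)=s-t^{-2}g^{t^2}(x_t(s))$$
tends to $0$ uniformly on $B$ as $t\downarrow0$. So does its derivative
$$T_t'(s)=I-(g^{t^2})'(x_t(s))\,R,$$
because $f$ is $C^1$ and $g'(0)R=I$. For small $t$, therefore, $T_t$ is a contraction of $B$ into itself. Its fixed point $s_t$ satisfies
$$g^{t^2}(x_t(s_t))=0,\qquad s_t=T_t(s_t)\to0.$$

Now take $s=s_t$ in a row $i>p$ of (4). If $A_iy<0$, this row equals $tA_iy+O(t^2)$. Otherwise $A_iy=0$ by (1a), and (1c) shows that the row is at most $t^2[-1+o(1)]$. In both cases it is negative for small $t$. Thus $x_t(s_t)\in D^{t^2}$ for all small $t>0$, and $\|x_t(s_t)\|=O(t)$. □

Bonnans and Launay asked whether their condition implies 2-stability without the hypothesis on $g'(0)$, possibly after adding an estimate as in Theorem 4.2 for all $b$. It does not.

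**Example 4.1.** Let $n=p=2$, $q=1$, and
$$g(x)=(x_1^2-x_2^2,\ 2x_1x_2),\qquad h(x)=x_1^2-x_2.$$
The mapping $g$ is the complex square. Hence, for any $b\in\mathbb{R}^3$, there is $y$ with $g(y)=(b_1,b_2)$ and $y_2\ge0$, and it satisfies $\|y\|^2\le\|b\|$. With $z=(0,\ y_1^2-b_3)$, we have
$$Ay=(0,0,-y_2)\preceq0,\qquad Az+Q(y)=b,\qquad\|z\|+\|y\|^2\le3\|b\|.$$
So (1) is solvable for every $b$, with a uniform estimate. For $b=(1,0,0)$ and $\epsilon>0$, however, the equation $g(x)=(\epsilon,0)$ forces $x=(\pm\epsilon^{1/2},0)$, where $h(x)=\epsilon>0$. Thus $D_b^\epsilon$ is empty, and $D$ is not 2-stable at $0$.

**Remark 4.1.** A related instability was found by Arutyunov and Zhukovskiy (Ref. 7), who constructed surjective quadratic mappings that lose surjectivity under arbitrarily small perturbations.
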